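\documentclass[12pt]{amsproc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{define}{Definition}
\theoremstyle{remark}
\newtheorem{ex}{Example}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\dist}{dist}
\newcommand{\covM}{\operatorname{cov}(\mathcal M)}
\newcommand{\bb}{\mathfrak b}
\newcommand{\cc}{\mathfrak c}
\newcommand{\dd}{\mathfrak d}
\newcommand{\rr}{\mathfrak r}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\title[The size of continuous euclidean embeddings]{The size of continuous euclidean embeddings for threshold orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We ask how many continuous utility functions it takes to represent a preference with thresholds of discrimination. If an open interval order on a locally compact separable metric space embeds continuously in some $\R^I$, we prove that the least size of $I$ is countable, is the continuum $\cc$, or lies between $\max\{\bb,\covM\}$ and the dominating number $\dd$. Semiorders of order dimension two on a compact interval attain each of the values $2,3,\dots,\aleph_0,\dd,\cc$. For one explicit such semiorder, it is therefore independent of ZFC whether continuum many utilities are needed. We also show that Luce's semiorder on $\R$ needs exactly four continuous utilities, and that its coordinatewise version on $\R^n$ needs exactly $4n$, although $3n$ linear orders suffice.
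\end{abstract}
\maketitle

\section{Size of the embedding}

Nishimura and Ok~\cite{ok} and Carr~\cite{carr} consider strict preferences $\prec$ on a topological space $X$ for which some family $\mathcal V$ of continuous real functions satisfies
\begin{align}\label{embed}
x\prec y\quad\iff\quad v(x)<v(y)\ \text{ for all }v\in\mathcal V.
\end{align}
Such a family is a continuous Euclidean embedding of $\prec$. Our question is which cardinals occur as the least size of $\mathcal V$ when the preference is incomplete only because small differences go unnoticed.

\begin{define}
An irreflexive relation $\prec$ on a non-empty space $X$ is an \textit{interval order} if $x\prec y$ and $x'\prec y'$ imply $x\prec y'$ or $x'\prec y$. It is a \textit{semiorder} if, in addition, $x\prec y\prec z$ implies that every $u$ satisfies $x\prec u$ or $u\prec z$. It is \textit{open} if it is open in $X\times X$, and \textit{embeddable} if \eqref{embed} holds for some $\mathcal V$. The least cardinality of such a $\mathcal V$ is the \textit{continuous dimension} $d_c(\prec)$. The \textit{order dimension} $d(\prec)$ is the least number of linear orders whose intersection is $\prec$~\cite{dm}.
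\end{define}

Rabinovitch~\cite{rab} proved that finite semiorders, and hence by compactness all semiorders, have $d\le3$. To our knowledge, $d_c$ has been considered for semiorders only in~\cite{carr}. It is asserted there that continuity does not change the dimension, and that Luce's semiorder~\cite{luce}, given by $y>x+1$ on $\R$, has no countable embedding; the value $\cc$ is then inferred. In Section~\ref{constant} we show that Luce's semiorder has $d_c=4$, so neither assertion holds for $d_c$. Uncountable values do occur when the threshold varies, but they need not equal $\cc$.

Two neighbouring notions have been studied. Hack, Braun and Gottwald~\cite{hbg} count utilities without requiring continuity, and note that uncountably many may be needed when $d$ is finite. Raghavan and Xiao~\cite{rx} prove a dichotomy for a Borel version of order dimension. The result closest in form to our main theorem comes from another subject. Solecki~\cite{sol} showed that a Baire class one function on a Polish space splits into continuous functions on countably many closed sets, or else needs exactly $\dd$ closed sets.

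We treat embeddability as a hypothesis. Contrary to \cite[Theorem 1]{carr}, it does not follow from openness. For instance, on $[0,5]$ let $x\prec y$ mean that $x>0$ and $y>x+1$. A family satisfying \eqref{embed} would have $v(0)\le v(2)<v(4)$ for each of its members, although $0\not\prec4$.

Recall that $\bb$ and $\dd$ are the least sizes of an unbounded and of a cofinal subset of $\N^\N$ under eventual domination. Also, $\dd$ is the least number of compact sets covering $\N^\N$, so every Polish space is a union of at most $\dd$ compact sets. The least number of nowhere dense sets covering a non-empty perfect Polish space is $\covM$. Both $\bb$ and $\covM$ lie between $\aleph_1$ and $\dd$, and $\dd\le\cc$. See~\cite{blass,kechris} for these facts. We shall also use the following two results.
\begin{itemize}
\item (Levin~\cite{levin}.) If $\sqsubseteq$ is a closed preorder on a locally compact separable metric space, there is a continuous real function $v$ such that $x\sqsubseteq y$ implies $v(x)\le v(y)$, with strict inequality unless $y\sqsubseteq x$.
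\item (Carroy, Miller and Soukup~\cite[\S6]{cms}; compare Brendle~\cite{brendle}.) Call $Y\subset\{0,1,2,3\}^\N$ \textit{ternary} if every finite sequence has at most three one-term extensions that are initial segments of members of $Y$. Then fewer than $\bb$ ternary sets cannot cover $\{0,1,2,3\}^\N$.
\end{itemize}

Our first lemma is a representation of a familiar kind (compare~\cite{bridges}). For compact intervals, $I<I'$ means $\max I<\min I'$.

\begin{lem}\label{rep}
Let $\lhd$ be an open interval order on a second countable space. There are non-empty compact intervals $I_p\subset[0,1]$ such that $p\lhd q$ if and only if $I_p<I_q$, with $\min I_p$ lower semicontinuous and $\max I_p$ upper semicontinuous in $p$.
\end{lem}

\begin{proof}
Write $\lhd$ as a union of open rectangles $A_n\times B_n$, $n\ge1$. Enlarge each $A_n$ to the interior of $\bigcap_{q\in B_n}\{p:p\lhd q\}$. The sets $\{p:p\lhd q\}$ form a chain under inclusion, so the $A_n$ now do too. Next enlarge each $B_n$ to $\bigcup\{B_m:A_n\subset A_m\}$. The union of the rectangles is still $\lhd$.

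The sets $N(p)=\{n:p\notin A_n\}$ and $M(q)=\{n:q\in B_n\}$ are initial segments of the total preorder $A_n\subset A_m$ on the indices, so one contains the other. Hence $p\lhd q$ if and only if $N(p)\subsetneq M(q)$, and in particular $M(p)\subset N(p)$. Take
\[
I_p=\Big[\sum_{n\in M(p)}2^{-n},\ \sum_{n\in N(p)}2^{-n}\Big].
\]
The endpoints are semicontinuous because the $A_n$ and $B_n$ are open.
\end{proof}

\begin{define}
A \textit{utility} is a continuous $v:X\to\R$ such that $x\prec y$ implies $v(x)<v(y)$. A \textit{demand} is a pair $p=(a_p,b_p)$ with $a_p\not\prec b_p$, and $v$ \textit{meets} $p$ if $v(a_p)\ge v(b_p)$. We write $x\preceq y$ if $v(x)\le v(y)$ for every utility $v$.
\end{define}

Thus $d_c(\prec)$ is the least number of utilities that between them meet every demand. For the rest of this section, $\prec$ is an open embeddable interval order on a locally compact separable metric space $X$. The relation $\preceq$ is a closed preorder containing $\prec$, and embeddability gives
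\begin{align}\label{compat}
x\preceq x'\prec y'\preceq y\quad\implies\quad x\prec y.
\end{align}
The key observation is that, off the diagonal, $\preceq$ inherits the interval property.

\begin{lem}\label{ferrers}
If $a\preceq b$ and $a'\preceq b'$, with $a\ne b$ and $a'\ne b'$, then $a\preceq b'$ or $a'\preceq b$.
\end{lem}

\begin{proof}
Otherwise, after increasing affine changes of scale, there are utilities $v,w$ with $v(a)=w(a')=1$ and $v(b')=w(b)=-1$. There cannot be both a pair $x\prec y$ with $v(x)>0>w(y)$ and a pair $x'\prec y'$ with $w(x')>0>v(y')$, since $v$ would exclude $x\prec y'$ and $w$ would exclude $x'\prec y$. By symmetry, assume there is no pair of the first kind.

Let $P=\min\{1,\max\{v,0\}\}$ and $N=\min\{1,\max\{-w,0\}\}$. Since $a\preceq b$, both functions equal $1$ at $a$ and at $b$. Choose a continuous $\varphi:X\to[-1,1]$ with $\varphi(a)=1$ and $\varphi(b)=-1$, and put
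\[
f=P-N+\varphi\min\{P,N\}.
\]
Then $-N\le f\le P$, $f(a)=1$ and $f(b)=-1$. If $x\prec y$, then $P(x)=0$ or $N(y)=0$. In the first case $f(x)=-N(x)\le-N(y)\le f(y)$, and in the second $f(x)\le P(x)\le P(y)=f(y)$. So $f+\epsilon v$ is a utility for every $\epsilon>0$. For small $\epsilon$ it is larger at $a$ than at $b$, contradicting $a\preceq b$.
\end{proof}

\begin{lem}\label{extend}
Let $L$ be a compact set of demands. Suppose $h:L\to\R$ is continuous and, for all $p,q\in L$,
\[
a_p\preceq b_q\implies h(p)\le h(q),\qquad a_p\prec b_q\implies h(p)<h(q).
\]
Then a single utility meets every member of $L$.
\end{lem}

\begin{proof}
Let $x\sqsubseteq y$ if $x\preceq y$, or if there are $p,q\in L$ with $x\preceq b_p$, $h(p)\le h(q)$ and $a_q\preceq y$. This relation is closed because $L$ is compact. It is transitive because $a_q\preceq y\preceq b_{p'}$ implies $h(q)\le h(p')$.

Suppose $y\prec x$ and $x\sqsubseteq y$. By \eqref{compat} we cannot have $x\preceq y$, so there are $p,q$ as above. But then $a_q\preceq y\prec x\preceq b_p$, which gives $h(q)<h(p)$, a contradiction. Hence the function that Levin's theorem provides for $\sqsubseteq$ is a utility. It meets each $p\in L$, since $b_p\sqsubseteq a_p$.
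\end{proof}

We can now prove the main theorem.

\begin{thm}\label{main}
Let $\prec$ be an open embeddable interval order on a locally compact separable metric space. Then $d_c(\prec)\le\aleph_0$, or $d_c(\prec)=\cc$, or
\[
\max\{\bb,\covM\}\le d_c(\prec)\le\dd.
\]
\end{thm}

\begin{proof}
For a set $S$ of demands, let $\kappa(S)\le\cc$ be the least number of utilities needed to meet all its members. Call $S$ \textit{small} if $\kappa(S)\le\aleph_0$.

\textit{Step 1: two families of intervals.} The pairs $(a,b)$ with $a\not\preceq b$ are covered by the open sets $\{v(a)>v(b)\}$, so they form a small set by the Lindel\"of property. Every utility meets the pairs $(a,a)$. The remaining demands satisfy $a\ne b$, $a\preceq b$ and $a\not\prec b$. They form a locally closed subset of $X\times X$, which is a countable union of compact sets $K$ whose two projections to $X$ are disjoint. It suffices to prove the stated alternatives for $\kappa(K)$, for each such $K$.

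Consider the two relations between $p,q\in K$ given by $a_p\prec b_q$ and by $a_q\not\preceq b_p$. Both are open and irreflexive. The first is an interval order because $\prec$ is. The second is an interval order by Lemma~\ref{ferrers}, which applies because the projections are disjoint. Lemma~\ref{rep} gives intervals $I_p$ and $J_p$, with semicontinuous endpoints, such that
\begin{align}\label{IJ}
a_p\prec b_q\iff I_p<I_q,\qquad a_p\preceq b_q\iff\min J_p\le\max J_q.
\end{align}
If a utility $v$ meets $p\in K$, then $v(a_p)=v(b_p)$; call this value $v(p)$. If $v$ meets both $p$ and $q$, then
\begin{align}\label{rules}
I_p<I_q\implies v(p)<v(q),\qquad J_p\cap J_q\ne\emptyset\implies v(p)=v(q).
\end{align}
The sets $K_t=\{p\in K:t\in I_p\}$ and $K^c=\{p\in K:c\in J_p\}$ are compact. Each $K_t$ is small, by Lemma~\ref{extend} with $h$ constant.

\textit{Step 2: the continuum.} For each $c$, the set
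\[
T_c=\{t:I_p=\{t\}\text{ for some }p\in K^c\}
\]
is analytic, so it is countable or has cardinality $\cc$. By \eqref{rules}, no utility meets two members of $K^c$ that give different points of $T_c$. So if some $T_c$ is uncountable, then $\kappa(K)=\cc$. From now on assume that every $T_c$ is countable. Then every $K^c$ is small, since it is covered by the sets $K_t$ with $t\in T_c\cup\mathbb Q$.

\textit{Step 3: the upper bound.} Let $E$ be the set of $c$ for which there are $p,q\in K$ with $J_p=J_q=\{c\}$ and $I_p<I_q$. For each $c\in E$ choose such $p,q$ and a rational number strictly between $I_p$ and $I_q$. If $c<c'$ received the same rational, with witnesses $p,q$ and $p',q'$, we would have $I_{p'}<I_q$, and so $c'\le c$ by \eqref{IJ}. Hence $E$ is countable, and
\[
G=K\setminus\bigcup_{c\in E\cup\mathbb Q}K^c
\]
is a $G_\delta$ subset of $K$ with small complement.

For $p\in G$ the interval $J_p$ is a single point $h(p)$. The function $h$ is both upper and lower semicontinuous on $G$. By \eqref{IJ} and the removal of $E$, it satisfies the hypotheses of Lemma~\ref{extend} on every compact subset of $G$. Since $G$ is Polish, $\kappa(K)\le\dd$.

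\textit{Step 4: obstructions of size four.} Suppose $K$ is not small. Remove from $K$ the union of its small open subsets, which is itself small. What remains is a non-empty compact space $Z$ with no small non-empty open subset. In particular $Z$ is perfect and $G\cap Z$ is dense in $Z$. We claim that every non-empty open $W\subset Z$ contains four demands, not necessarily distinct, that no single utility meets.

Suppose $W$ is a counterexample, and let $F=\cl h(G\cap W)$. We make three observations.
\begin{enumerate}[(i)]
\item $F$ has no isolated point. If $c$ were one, then $c=h(q)$ for some $q\in G\cap W$, and a neighbourhood of $q$ in $Z$ would lie in the small set $K^c\cup(K\setminus G)$.
\item For $p\in W$, the interval $J_p$ intersects $F$. Indeed, take $q_n\in G\cap W$ converging to $p$. By semicontinuity, any cluster point of $h(q_n)$ lies in $J_p$.
\item For $p\in W$, the interior of $J_p$ is disjoint from $F$. Otherwise $\{q\in W:J_q\subset\interior J_p\}$ is non-empty and open in $Z$, so it lies in no $K_t$. Pairwise intersecting compact intervals have a common point, so this set contains $q,q'$ with $I_q<I_{q'}$. By \eqref{rules}, no utility meets $p$, $q$ and $q'$.
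\end{enumerate}
By (i), the closures $\Gamma$ of the components of $\R\setminus F$ are pairwise disjoint. By (ii) and (iii), each $J_p$ with $p\in W$ either is a point outside every $\Gamma$, or lies in some $\Gamma$ and contains an endpoint of it.

Fix a compact $L\subset W$ with non-empty interior in $Z$. If some $J_p$ with $p\in L$ contains a given endpoint of $\Gamma$, then by compactness and semicontinuity there is a largest such $J_p$. So for each $\Gamma$, the union of the $J_p\subset\Gamma$ with $p\in L$ is already the union of at most two of them. Call the components of these unions \textit{blocks}. The blocks are pairwise disjoint compact intervals, and each has the form $J_{p_1}\cup J_{p_2}$ with $p_1,p_2\in L$ and $J_{p_1}\cap J_{p_2}\ne\emptyset$.

The relation ``$s\le t$, or $s$ and $t$ lie in one block'' is a total preorder on $[0,1]$. It is closed: if $s_n,t_n$ lie in one block and converge to $s>t$, that block eventually contains $(s+t)/2$, so it is eventually constant. Levin's theorem gives a continuous non-decreasing $\eta$ that takes equal values at two distinct points exactly when they lie in one block. For $p\in L$ put
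\[
g(p)=\eta(\min J_p)=\eta(\max J_p).
\]
The two expressions show that $g$ is continuous, and that $a_p\preceq b_q$ implies $g(p)\le g(q)$. Suppose $a_p\prec b_q$ and $g(p)=g(q)$. Then $J_p$ and $J_q$ are the same point, or they lie in one block $J_{p_1}\cup J_{p_2}$. By \eqref{rules}, no utility meets $p,q$ in the first case, and none meets $p,q,p_1,p_2$ in the second. Both contradict the choice of $W$. So Lemma~\ref{extend} applies to $g$, and $L$ is small. This is impossible, and the claim follows.

\textit{Step 5: the lower bounds.} By the claim, the members of $Z$ met by any one utility form a closed nowhere dense set. Hence $\kappa(K)\ge\covM$.

Suppose a family $\mathcal V$ of fewer than $\bb$ utilities meets every member of $Z$. List a base of non-empty open subsets of $Z$ as $(W_n)$, each appearing infinitely often. Choose $p_{n,0},\dots,p_{n,3}\in W_n$ as in the claim. For each $v\in\mathcal V$ and each $n$, there are $e_v(n)\in\{0,1,2,3\}$ and a positive integer $f_v(n)$ such that $v$ meets nothing in the ball $B(p_{n,e_v(n)},1/f_v(n))$. Take a positive $f$ that eventually dominates every $f_v$. Recursively assign integers $n(s)$ to the finite sequences $s$ from $\{0,1,2,3\}$, so that each one-term extension $se$ satisfies
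\[
n(se)>n(s),\qquad\cl W_{n(se)}\subset W_{n(s)}\cap B\big(p_{n(s),e},1/f(n(s))\big).
\]
For $z\in\{0,1,2,3\}^\N$, compactness gives a demand in $\bigcap_kW_{n(z|k)}$. If $v\in\mathcal V$ meets it, then $z(k)\ne e_v(n(z|k))$ for all large $k$. So the sets
\[
\{z:z\text{ extends }s,\text{ and }z(k)\ne e_v(n(z|k))\text{ for all }k\ge|s|\},
\]
indexed by $v$ and $s$, cover $\{0,1,2,3\}^\N$. They are ternary and there are fewer than $\bb$ of them, a contradiction. Hence $\kappa(K)\ge\bb$.
\end{proof}

\section{Sharpness and some consequences}

The three cases of Theorem~\ref{main} are already needed for very simple orders. Let $w:[0,1]\to[0,1]$ be upper semicontinuous with $w(1)=1$, and on $X=[0,3]$ define
\[
x\prec_wy\quad\iff\quad x\le1\ \text{ and }\ y>2+w(x).
\]
This is an open interval order with no three-element chain, so it is a semiorder.

Its order dimension is two. To see this, give $x\in[0,2]$ the score $2+w(\min\{x,1\})$ and give $y\in(2,3]$ the score $y$. Order $X$ linearly by score, putting a point of $(2,3]$ first in any tie. A second linear order puts $[0,2]$ below $(2,3]$ and reverses the first order on each part. Their intersection is $\prec_w$.

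It is also embeddable. For $t\in[0,1]$, the function
\[
v_t(x)=\begin{cases}-\dist(x,\{w\ge t\})&\text{if }x\in[0,1],\\ \max\{0,x-2-t\}&\text{if }x\in[1,3]\end{cases}
\]
is a utility, since $w(x)<y$ implies $w(x)<t$ or $y>t$. The function $v_0$ meets every demand $(a,b)$ with $b\le2$, and $v_1$ meets every demand with $a\ge1$. Any other demand is $(a,2+y)$ with $0<y\le w(a)$, and $v_t$ meets it whenever $y\le t\le w(a)$. In particular, the $v_t$ with $t$ rational meet all demands except possibly those of the form
\[
p_a=(a,2+w(a)),\qquad a\in[0,1].
\]

\begin{lem}\label{clash}
Suppose $w(s)<w(a)$ and $a$ is a limit of points $x$ with $w(x)\le w(s)$. Then no utility for $\prec_w$ meets both $p_s$ and $p_a$.
\end{lem}

\begin{proof}
Each such $x$ satisfies $x\prec_w2+y$ for all $y\in(w(s),1]$. By continuity, every utility has $v(a)\le v(2+w(s))$. If $v$ met both demands, then
\[
v(a)\le v(2+w(s))\le v(s)<v(2+w(a))\le v(a).\qedhere
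\]
\end{proof}

\begin{ex}\label{exF}
Let $F\subset[0,1]$ be closed and nowhere dense, with $0,1\in F$. Put $w(x)=x$ on $F$ and $w(x)=0$ elsewhere. The functions $v_t$ with $t\in F$ meet all demands. By Lemma~\ref{clash}, no utility meets two of the $p_a$ with $a\in F$. Hence $d_c(\prec_w)=|F|$.
\end{ex}

Let $C$ be the middle-thirds Cantor set. A \textit{gap} is a component of $[0,1]\setminus C$.

\begin{ex}\label{exd}
Put $w(x)=x$ on $C$, and $w(x)=x-\ell$ on each gap of length $\ell$. We show that $d_c(\prec_w)=\dd$.

For a utility $v$, the set $S_v=\{a\in C:v(a)\ge v(2+a)\}$ is closed. If it contains the left endpoint $e$ of a gap of length $\ell$, then by Lemma~\ref{clash} it contains no point of $(e-\ell,e)$. So $e$ is isolated in $S_v$. Writing $C_0$ for the set of left endpoints of gaps, we see that $S_v\setminus C_0$ is compact. As $v$ runs through an embedding, these compact sets cover $C\setminus C_0$. That space is homeomorphic to $\N^\N$, because $C_0$ is countable and dense in $C$. Hence $d_c(\prec_w)\ge\dd$.

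Conversely, $w$ is discontinuous only at the endpoints of gaps, and these give countably many demands $p_a$. Its points of continuity form a union of at most $\dd$ compact sets $L$. For each $L$, the upper semicontinuous function $w\cdot1_L$ lies below the lower semicontinuous envelope of $w$. Hahn's insertion theorem provides a continuous $\varphi$ between the two, so $\varphi\le w$ with equality on $L$. Put $v=\varphi$ on $[0,1]$ and $v(2+y)=y$ for $y\in[0,1]$, and interpolate linearly on $[1,2]$. This utility meets $p_a$ for every $a\in L$. Hence $d_c(\prec_w)\le\dd$.
\end{ex}

Examples~\ref{exF} and~\ref{exd} prove the following.

\begin{thm}\label{values}
Each of $2,3,\dots,\aleph_0,\dd,\cc$ is the continuous dimension of an open semiorder on $[0,3]$ of order dimension two.
\end{thm}

\begin{cor}
If ZFC is consistent, it does not decide whether the semiorder of Example~\ref{exd} can be represented by fewer than $\cc$ continuous utilities.
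\end{cor}

\begin{proof}
The continuum hypothesis gives $\dd=\cc$, while $\dd=\aleph_1<\cc$ in the random real model~\cite{blass}.
\end{proof}

It is tempting to think that the intermediate case of Theorem~\ref{main} always gives $\dd$, as in Solecki's theorem. This cannot be proved, even for monotone $w$. Recall that the reaping number $\rr$ is the least size of a family of infinite subsets of $\N$ such that every two-valued sequence is constant on one of them.

\begin{ex}\label{exr}
Put $w(x)=\max(C\cap[0,x])$. We show that $\aleph_0<d_c(\prec_w)\le\rr$. By Lemma~\ref{clash}, no set $S_v$ as above contains both endpoints of a gap. (Graphs of this kind appear in the colouring dichotomy of Lecomte and Zelen\'y~\cite{lz}.) So each $S_v$ is nowhere dense in $C$, and $d_c(\prec_w)$ is uncountable by Baire's theorem.

Conversely, let $L\subset C$ be non-empty and closed, and contain at most one endpoint of each gap. Then the Cantor function $\gamma$ is injective on $L$. For $x,y\in[0,1]$ put
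\[
v(x)=\gamma(x)-\dist(x,L),\qquad v(2+y)=\gamma(y)+\dist(y,L),
\]
and interpolate linearly on $[1,2]$. If $w(x)<y$, then $\gamma(x)=\gamma(w(x))\le\gamma(y)$, so $v(x)\le v(2+y)$. Equality would force $x,y\in L$ and $\gamma(x)=\gamma(y)$, although $x=w(x)<y$. Thus $v$ is a utility, and it meets $p_a$ for all $a\in L$.

Write the points of $C$ in base three with digits $0$ and $2$. Given an infinite set $A$ of positions and a digit $i$, we may take for $L$ the set of points with digit $i$ throughout $A$, because the endpoints of a gap end in $22\ldots$ and $00\ldots$ respectively. Some $\rr$ of these sets cover $C$. For $a\notin C$, the number $w(a)$ is rational and $v_{w(a)}$ meets $p_a$. Hence $d_c(\prec_w)\le\rr$.
\end{ex}

\begin{cor}
If $\bb=\dd$ or $\covM=\dd$, then the continuous dimensions of open embeddable interval orders on locally compact separable metric spaces are exactly $1,2,3,\dots,\aleph_0,\dd,\cc$. If $\rr<\dd$, as in the Miller model~\cite{blass}, there is a further value strictly between $\aleph_0$ and $\dd$.
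\end{cor}

\begin{proof}
The usual order on $\R$ gives the value $1$. The rest follows from Theorems~\ref{main} and~\ref{values} and Example~\ref{exr}.
\end{proof}

\section{The question of constant thresholds}\label{constant}

The examples above have discontinuous thresholds, so we now return to Luce's model. Suppose that $n$ agents each notice only gains of more than one unit, and that a planner prefers one allocation to another when every agent notices a gain. On $\R^n$ this is the order
\[
x\prec_ny\quad\iff\quad y_i>x_i+1\ \text{ for all }i.
\]
It is an intersection of $n$ semiorders, so $d(\prec_n)\le3n$ by Rabinovitch's theorem. The next lemma shows that three continuous functions cannot serve one agent, even if they are allowed to vary with the holdings of the others.

\begin{lem}\label{three}
Let $m=5000$. There are no continuous functions $f_i^k:[0,6]\to\R$, for $i\in\{1,2,3\}$ and $0\le k\le m$, such that for all $k<l$ and all $s,t\in[0,6]$,
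\begin{align}\label{rows}
t>s+1\quad\iff\quad f_i^k(s)<f_i^l(t)\ \text{ for all }i.
\end{align}
\end{lem}

\begin{proof}
Suppose they exist. For $0<k<m$ define the closed sets
\begin{align*}
A_i^k&=\{s\in[1,5]:f_i^k(s)\ge f_i^l(s+1)\text{ for some }l>k\},\\
B_i^k&=\{s\in[1,5]:f_i^l(s-1)\ge f_i^k(s)\text{ for some }l<k\}.
\end{align*}
For $0<k<l<m$ they have the following properties.
\begin{enumerate}[(a)]
\item The three sets $A_i^k$ cover $[1,5]$, as do the three sets $B_i^k$, and $A_i^k\cap B_i^k=\emptyset$.
\item For $s\in[1,4]$, there is an $i$ with $s\in A_i^k$ and $s+1\in B_i^l$.
\item For $s,t\in[1,5]$ with $s<t\le s+1$, there is an $i$ with $s\notin B_i^k$ and $t\notin A_i^l$.
\end{enumerate}
Properties (a) and (b) are immediate from \eqref{rows}. For (c), choose $i$ with $f_i^k(s)\ge f_i^l(t)$. If $s\in B_i^k$, then $f_i^k(s)\le f_i^{k'}(s-1)<f_i^l(t)$ for some $k'<k$. If $t\in A_i^l$, then $f_i^k(s)<f_i^{l'}(t+1)\le f_i^l(t)$ for some $l'>l$. Both are impossible.

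There are $2^{12}$ ways for the points $2,3,4,5$ to belong to three sets. So there are $1\le k<l\le2^{12}+1$ such that $B_i^k$ and $B_i^l$ agree on these points for every $i$. Fix this $k$. By (b), each $s\in\{1,2,3,4\}$ has an index $i$ with $s\in A_i^k$ and $s+1\in B_i^k$. Two values $s<s'$ have the same index, which we may take to be $1$, and $s+1<s'$ by (a). Let $b=\max(B_1^k\cap[2,s'])$. Then $b<s'$ and $b\notin A_1^k$. So for some $0<\delta<1$, the interval $U=(b,b+\delta)$ lies in $[2,4]$ and is disjoint from $A_1^k\cup B_1^k$.

By (a), the disjoint closed sets $A_2^k\cap B_3^k$ and $A_3^k\cap B_2^k$ cover $U$. Since $U$ is connected, we may assume that $U\subset A_2^k\cap B_3^k$. Then $b\in B_1^k\cap B_3^k$, so (c) with $s=b$ shows that $U$ is disjoint from $A_2^{k+1}$. Also, $U$ is disjoint from $A_1^k\cup A_3^k$.

Let $l\in\{k+2,k+3,k+4\}$ and $t\in U+1$. Property (b) for $k$ and $l$ gives $t\in B_2^l$. Property (b) for $k+1$ and $l$ gives $t\in B_1^l\cup B_3^l$. By (a), there is therefore exactly one index $\iota=\iota(l,t)$ with $t\notin B_\iota^l$. It lies in $\{1,3\}$, and $t\in A_\iota^l$. If $l<l'$ and $t<t'$, then (c) gives $\iota(l,t)\ne\iota(l',t')$. Three increasing points of $U+1$ now yield three distinct elements of $\{1,3\}$, a contradiction.
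\end{proof}

\begin{thm}\label{four}
For every $n\ge1$ we have $d_c(\prec_n)=4n$.
\end{thm}

\begin{proof}
For the upper bound, let $f:\R\to\R$ satisfy $f(x+2)=f(x)+2$ and
\[
f(x)=\begin{cases}x&\text{on }[0,\frac12],\\ |x-1|&\text{on }[\frac12,\frac32],\\ 3x-4&\text{on }[\frac32,2].\end{cases}
\]
This function is continuous and $x-1\le f(x)\le x$. So the four functions $f_j(x)=f(x+j/2)$, for $j=0,1,2,3$, are utilities for $\prec_1$. Let $y\le x+1$. Translation by $\frac12$ permutes the $f_j$ up to additive constants, so we may assume $x\in[0,\frac12]$. There are three cases.
\begin{itemize}
\item If $y\le x$, then $f_0(y)\le y\le x=f_0(x)$.
\item If $x\le y\le1-x$, then $f_1(y)=|y-\frac12|\le\frac12-x=f_1(x)$.
\item If $1-x\le y\le1+x$, then $f_0(y)=|y-1|\le x=f_0(x)$.
\end{itemize}
Thus the $f_j$ embed $\prec_1$, and the $4n$ functions $f_j(x_i)$ embed $\prec_n$.

For the lower bound, let $\mathcal V$ be a finite embedding of $\prec_n$. An \textit{$i$-box} is a pair $\alpha,\beta\in\N^n$ with $\alpha_i=\beta_i$ and $\alpha_j<\beta_j$ for $j\ne i$. Its demands are the pairs
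\[
(10\alpha+se_i,\ 10\beta+te_i),\qquad s,t\in[0,6],\quad t\le s+1,
\]
where $e_i$ is the $i$th unit vector. Colour each $i$-box by the set of $v\in\mathcal V$ that meet at least one of its demands. An $i$-box is a choice of one integer in coordinate $i$ and of two integers in every other coordinate. So the product Ramsey theorem~\cite[\S5.1]{grs}, applied for each $i$ in turn, gives sets $H_1,\dots,H_n\subset\N$ of size $m+1$ such that all $i$-boxes with $\alpha,\beta\in\prod_jH_j$ have the same colour $\mathcal V_i$. Here $m$ is as in Lemma~\ref{three}.

The sets $\mathcal V_i$ are pairwise disjoint. To see this, choose $\alpha_k<\gamma_k<\beta_k$ in each $H_k$. For each $i$, form an $i$-box from $\alpha,\beta$ by changing both $i$th coordinates to $\gamma_i$. Let $(a,b)$ be a demand of this $i$-box and $(a',b')$ a demand of the corresponding $j$-box, with $j\ne i$. In every coordinate, $b'-a$ and $b-a'$ are at least $4$. So a utility meeting both would satisfy $v(a)<v(b')\le v(a')<v(b)\le v(a)$.

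Now fix $i$ and choose $\alpha^0,\dots,\alpha^m\in\prod_jH_j$, constant in coordinate $i$ and strictly increasing in every other coordinate. For $v\in\mathcal V_i$ put $f_v^k(s)=v(10\alpha^k+se_i)$. Every demand of an $i$-box $(\alpha^k,\alpha^l)$ is met by a member of $\mathcal V$, and that member belongs to $\mathcal V_i$. So these functions satisfy \eqref{rows}, with the index running over $\mathcal V_i$. Lemma~\ref{three}, in which repeated functions are allowed, gives $|\mathcal V_i|\ge4$. Hence $|\mathcal V|\ge4n$.
\end{proof}

The case $n=1$ corrects \cite[Theorem 2]{carr}. The category argument there shows that at least one of countably many open sets fails to be dense in a given closed set, but it is applied as though each of them did.

\begin{cor}
Let $u$ be a continuous real function on any topological space, and let $x\prec y$ mean $u(y)>u(x)+1$. Then $d_c(\prec)\le4$, with equality if the space is $\R$ and $u$ is the identity.
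\end{cor}

\begin{proof}
Use the functions $f_j\circ u$ and Theorem~\ref{four}.
\end{proof}

For a constant threshold on a continuous scale, then, continuity raises Rabinovitch's bound by exactly one.

\end{document}
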